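# Optimal Input Restrictions for Hard-Attention Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A hard-attention transformer can be made to ignore most of its input by fixing part of it. Hahn (2020) showed that fixing any constant fraction of the $n$ symbols is enough. We determine how many symbols are needed. For $L$ layers and $H$ heads, fixing $O((n\log n)^{1-1/D})$ symbols makes the output constant, where $D=D(L,H)$ satisfies an explicit linear recurrence. The bound holds even when inputs must belong to an arbitrary prescribed set. In this generality the exponent is optimal for every $L$ and $H$. When all strings are allowed, it is optimal for up to three layers, and is reached at every depth by a model with one additional head. We derive tight bounds on the width of equivalent decision lists, and a strict hierarchy in the number of heads at every depth from three onward.

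## 1 Introduction

Input restrictions are a basic tool for proving limitations of self-attention. The main theorem of Hahn (2020) says that, for every hard-attention transformer and every $\delta>0$, one can fix at most $\delta n$ symbols of a long input so that the output depends on boundedly many of the others. This excludes the languages Parity and 2Dyck. It does not say whether a constant fraction is needed, or what a model gains from additional layers and heads.

We strengthen the theorem in three ways.

1. **Fewer symbols suffice.** The bound $\delta n$ becomes $O((n\log n)^{1-1/D})$, and the output becomes constant.
2. **The inputs can be constrained.** The theorem holds within any nonempty set of strings, such as the sentences of a grammar or a finite sample.
3. **The exponent is exact.** For every $L\ge2$ and $H\ge1$, some transformer and set of strings require $\Omega(n^{1-1/D}/\log n)$ fixed symbols.

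With one head and two to six layers, the exponents are
$$\tfrac12,\quad \tfrac34,\quad \tfrac9{10},\quad \tfrac{25}{26},\quad \tfrac{69}{70}.$$
With three layers and $H$ heads, the exponent is $(H+2)/(H+3)$.

Section 2 reviews earlier work, and Sections 3 and 4 give the definitions. Section 5 proves the restriction theorem, Section 6 proves its optimality, and Section 7 discusses what remains open.

## 2 Related Work

**Limitations of Hard Attention.** Amiri et al. (2025) extended Hahn's theorem so that all activations simultaneously depend on boundedly many positions, and applied it to chains of thought. Their restriction also fixes a constant fraction of the input. Barceló et al. (2024) used Hahn's theorem to exclude approximate majority. Hao et al. (2022) placed hard attention in $\mathrm{AC}^0$, using a normal form in which activations record their own history. The records in Section 5 are that normal form. The view of a head as selecting the first true item of a list also appears in Barceló et al. (2025). Rajaraman et al. (2026) proved a head hierarchy for single-layer attention.

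**Deterministic Restrictions.** Chaudhuri and Radhakrishnan (1996) showed that a Boolean circuit of depth $d$ with $S$ gates becomes constant after fixing $O(S^{1-4^{-d}})$ inputs. Chaudhuri (1996) obtained related $\log\log n$ time bounds for parallel machines. The circuit theorem is informative only at nearly linear size, so it does not yield our bound through the simulation of Hao et al. For polynomial-size DNF formulas, Bshouty (1996) obtained decision lists of width about $\sqrt n$, and the seed lemma of Hellerstein et al. (2012) gives a corresponding statement on arbitrary sets of inputs.

Our upper bound adopts the greedy idea of this literature, also used by Bun et al. (2018): repeatedly fix something that settles many large gates. The new ingredients are the analysis for attention, where the number of possible activations grows from layer to layer, and the matching construction.

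## 3 Self-Attention

We use the general hard-attention model of Hahn (2020). The input is $x=x_1\dots x_n$ over an alphabet $\Sigma$ of size $s\ge2$. The activation $y_i^{(0)}$ is a function of $x_i$ and $i$. In layer $\ell=1,\dots,L$, head $h=1,\dots,H$ at position $i$ selects
$$j_h=\arg\max_j f^{att}_{\ell,h}\big(y_i^{(\ell-1)},y_j^{(\ell-1)}\big),$$
with ties resolved to the left. The next activation is
$$y_i^{(\ell)}=f^{act}_\ell\big(y_i^{(\ell-1)},y_{j_1}^{(\ell-1)},\dots,y_{j_H}^{(\ell-1)}\big).$$
The output is a function of $y_n^{(L)}$. All these functions are arbitrary. Our results hold both with and without the causal mask $j\le i$.

We write $B_n$ for the strings consisting of $n-1$ bits and an end-of-sequence symbol. The base of $\log$ is two.

## 4 Restrictions and Domains

A **domain** is a nonempty set $X\subseteq\Sigma^n$. A **restriction** $\rho$ assigns symbols to some positions, and its **size** is the number of these positions. Let $X|_\rho$ be the set of strings in $X$ that agree with $\rho$. The restriction **decides** a transformer on $X$ if $X|_\rho$ is nonempty and the output is constant on it.

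Our exponent is defined by
$$e_{-1}=e_0=0,\qquad e_{\ell+1}=(H+1)(e_\ell+e_{\ell-1})+1,\qquad D(L,H)=e_{L-1}+1. \tag{1}$$
For $L=1,2,3,4$, the values of $D$ are $1$, $2$, $H+3$ and $(H+2)^2+1$. For $\ell\ge1$ we have $(H+1)e_{\ell-1}+1\le e_\ell$, and hence $e_{\ell+1}\le(H+2)e_\ell$. Therefore
$$D(L,H)\le (H+2)^{L-2}+1\qquad(L\ge2). \tag{2}$$

Both the upper and the lower bound use (1) in a multiplicative form. Given $K>1$ and $N_0>0$, put
$$t_\ell=K^{e_\ell},\qquad R_{\ell+1}=t_{\ell+1}/t_{\ell-1},\qquad N_\ell=N_0(t_\ell t_{\ell-1})^H. \tag{3}$$
Then
$$N_{\ell+1}=N_\ell R_{\ell+1}^H,\qquad R_{\ell+1}=Kt_\ell N_\ell/N_0,\qquad t_{\ell+1}\ge R_{\ell+1}\ge Kt_\ell. \tag{4}$$
Throughout, $d=L-1$.

## 5 Results on Restricting Hard Attention

**Theorem 1.** *For every hard-attention transformer with $L$ layers and $H$ heads, and every domain $X\subseteq\Sigma^n$, some restriction of size at most*
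$$M=(H+3)\big(4HLsn\ln(sn)\big)^{1-1/D(L,H)}$$
*decides the transformer on $X$.*

For a fixed transformer, $M=o(n)$, so the case $X=B_n$ implies Hahn's theorem. Here $L$, $H$ and $s$ may also depend on $n$. We draw two consequences before giving the proof.

A **decision list of width $w$** is a sequence of rules, each consisting of a restriction of size at most $w$ and an output. An input receives the output of the first rule it agrees with.

**Corollary 2.** *At length $n$, the transformer is equivalent to a decision list of width at most $M$.*

*Proof.* Apply Theorem 1 to the set of strings not yet covered, append the resulting rule, and repeat. Each rule covers at least one new string. ∎

**Corollary 3.** *Fix $H$, and let $k=n-1$ be divisible by eight. Each of the following tasks requires $L\ge(1-o(1))\log\log n/\log(H+2)$:*

*(a) accepting the $k$-bit strings with at least $2k/3$ ones and rejecting those with at most $k/3$;*

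*(b) accepting the well-bracketed strings of $k$ brackets and rejecting those with at least $3k/4$ opening brackets.*

*Proof.* Suppose $M\le k/8$. For (a), completing a deciding restriction with all zeros or with all ones gives a contradiction.

For (b), let $X$ require $k/8$ opening brackets at the start and $k/8$ closing brackets at the end, and take a deciding restriction. Completing it with opening brackets gives a string that must be rejected. Alternatively, pair each fixed middle position with a free one carrying the opposite bracket. Fill the remaining positions alternately, starting with an opening bracket. The height never falls more than $M$ below its value at the start of the middle part, so this completion is well-bracketed and must be accepted.

Thus $M>k/8$. We may assume $L\le\log n$, and the formula for $M$ then gives $n^{1/D}=O(\log^2 n)$. So $D=\Omega(\log n/\log\log n)$, and (2) finishes the proof. ∎

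**Proof Idea of the Theorem.** An activation that depends on $c$ bits can have $2^c$ values. Hahn's induction uses this estimate and loses an exponential at each layer. We instead track the number of possible activations, the cost of certifying that one occurs, and the cost of certifying that it does not. The two costs differ. To show that a candidate wins a head's attention, we must refute all better candidates. To show that it loses, we need only exhibit one of them. This produces the two-step recurrence (1).

The layer-0 **record** of position $i$ is $(i,x_i)$. Its layer-$(\ell+1)$ record is $(q,p_1,\dots,p_H)$, where $q$ is its own layer-$\ell$ record and $p_h$ is that of the position selected by head $h$. A record determines its position and its activation. A record **holds** on $x$ if it occurs in the computation on $x$. It is **live** on $X$ if it holds on some member of $X$.

**Definition 4.** Layer $\ell$ is **$(N,t,u)$-simple** on $X$ if it has at most $N$ live records, and the following is true for every layer-$\ell$ record $p$ and every $x\in X$.

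- If $p$ holds on $x$, some restriction $\rho$ of size at most $t$ agrees with $x$ and makes $p$ hold throughout $X|_\rho$.
- If $p$ fails on $x$, some restriction $\rho$ of size at most $u$ agrees with $x$ and makes $p$ fail throughout $X|_\rho$.

We call these restrictions **certificates**. Simplicity is inherited by subdomains.

**Lemma 5 (Layer Lemma).** *Let layer $\ell$ be $(N,t,u)$-simple on $X$, and let $R$ be a positive integer. There is a restriction $\rho$ of size at most $t\big(1+\frac NR\ln(HN)\big)$ such that $X|_\rho$ is nonempty and, on it, layer $\ell+1$ is*
$$\big(NR^H,\ (H+1)t+H(R-1)u,\ \max(t,u)\big)\text{-simple}.$$

*Proof of Theorem 1.* Put $\nu=4HLsn\ln(sn)$, and use (3) with $K=\nu^{1/D}$ and $N_0=sn$. Then $t_d=\nu/K$ and $M=(H+3)t_d$. If $t_d\ge n$, fix an entire string of $X$. We may therefore assume $t_d<n$, which implies $K>4H$.

Layer 0 is $(N_0,t_0,t_{-1})$-simple. Suppose that layer $\ell<d$ is $(N_\ell,t_\ell,t_{\ell-1})$-simple on the current domain. Apply Lemma 5 with $R=\lceil R_{\ell+1}/(2H)\rceil\le R_{\ell+1}$. By (3) and (4),
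$$N_\ell R^H\le N_{\ell+1},\qquad (H+1)t_\ell\le t_{\ell+1}/2,\qquad H(R-1)t_{\ell-1}\le t_{\ell+1}/2.$$
So layer $\ell+1$ becomes $(N_{\ell+1},t_{\ell+1},t_\ell)$-simple. Since $HN_\ell\le snR_{\ell+1}\le(sn)^2$, this step fixes at most
$$t_\ell+\frac{2Hsn}{K}\cdot2\ln(sn)=t_\ell+\frac{t_d}{L}$$
positions. All $d$ steps together fix at most $2t_d$ positions.

Finally, choose a live layer-$d$ record of position $n$ and fix a certificate that it holds. For each last-layer head in turn, choose the currently live layer-$d$ record that it prefers most, and fix a certificate that this record holds. The domain stays nonempty, and $y_n^{(L)}$ becomes constant. This costs at most $(H+1)t_d$ further positions. ∎

### 5.1 Proving the Layer Lemma

For each live layer-$\ell$ record $q$ and each head $h$ of the next layer, form a **ranking** of the layer-$\ell$ records at positions visible from $q$. Order them by decreasing score, then by position, then arbitrarily. When $q$ holds, the head selects the first record in this ranking that holds. There are at most $HN$ rankings.

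**Stage 1: Shortening the rankings.** Call a ranking **long** on the current domain if it contains at least $R$ live records, and none of the first $R$ of them holds throughout the domain. A ranking that is not long cannot become long on a subdomain.

While long rankings remain, some live record occurs among the first $R$ live records in at least an $R/N$ fraction of them. Choose a string of the current domain on which this record holds, and fix its certificate. This costs at most $t$ positions, keeps the domain nonempty, and eliminates those long rankings.

After $j$ steps, at most $HN\exp(-jR/N)$ long rankings remain. The process therefore ends within $1+\frac NR\ln(HN)$ steps.

**Stage 2: Certifying the next layer.** Every head now selects one of the first $R$ live records of its ranking. Hence layer $\ell+1$ has at most $NR^H$ live records.

A record that is not live has an empty certificate of failure. A live record $(q,p_1,\dots,p_H)$ holds exactly when $q,p_1,\dots,p_H$ hold and, for each $h$, all live records ranked ahead of $p_h$ fail. There are at most $R-1$ such records per head. Combining the certificates costs at most $(H+1)t+H(R-1)u$ positions.

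If the record fails, then one of $q,p_1,\dots,p_H$ fails, or a record ahead of some $p_h$ holds. A single certificate, of size at most $\max(t,u)$, establishes this. ∎

## 6 Results on Optimality

Fix $L\ge2$ and $H\ge1$. Implicit constants in this section may depend on both.

**Theorem 6.** *There is a transformer with $L$ layers and $H$ heads such that, for every large $n$, some domain $X\subseteq B_n$ has the following property. Every restriction deciding the transformer on $X$ has size*
$$\Omega\big(n^{1-1/D(L,H)}/\log n\big).$$

For the full domain $B_n$, define
$$r_0=0,\qquad r_1=1,\qquad r_{\ell+1}=(H+2)r_\ell-r_{\ell-1},\qquad D'(L,H)=r_{L-1}+1.$$

**Theorem 7.** *There is a transformer with $L$ layers and $H$ heads such that every restriction deciding it on $B_n$ has size $\Omega(n^{1-1/D'(L,H)}/\log n)$.*

We have $D'=D$ for $L\le3$, and $D'=D-1$ for $L=4$. In general $r_{\ell+1}\ge(H+1)r_\ell$, so (2) gives $D'(L,H+1)\ge D(L,H)$.

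**Corollary 8.** *The exponent in Corollary 2 is optimal. If $D(L,H)>D(L_1,H_1)$, some language is recognized with $L$ layers and $H$ heads but not with $L_1$ layers and $H_1$ heads. In particular, at every depth $L\ge3$, each additional head yields new languages.*

*Proof.* Take a decision list for the transformer of Theorem 6. Its first rule that agrees with some member of $X$ decides the transformer on $X$. Its width is therefore $\Omega(n^{1-1/D(L,H)}/\log n)$. Comparing this with Corollary 2 gives the separation. By (1), $D$ is strictly increasing in $H$ when $L\ge3$. ∎

**Proof Idea of the Theorems.** We build gates that can be switched on and off while an opponent freezes any $m$ input bits. Each gate has many lower-level *guards*, any one of which can switch it off. For Theorem 6, we keep many guards *primed*: each is off for a single reason, namely that a gate one level further down is on. Freezing the original gate then requires freezing many gates two levels below it. This matches the cost incurred in the Layer Lemma.

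**The Construction.** We define systems $\mathcal S_0,\dots,\mathcal S_d$ from integers $N_0,R_1,\dots,R_d$. The system $\mathcal S_0$ has $N_0$ input bits. Its gates are these bits, and a gate is **on** when its bit is one.

Suppose $\mathcal S_\ell$ has $N$ gates, numbered modulo $N$, and let $R=R_{\ell+1}<N$. The system $\mathcal S_{\ell+1}$ consists of $H+2$ copies of $\mathcal S_\ell$ on disjoint bits, called $U,W_1,\dots,W_H,Z$ from left to right. Each gate $z$ of $Z$ has:

- a list of $R$ distinct gates of $U$, its **guards**, to be chosen later;
- a **window** $z+1,\dots,z+R$ in each $W_h$.

The gates of $\mathcal S_{\ell+1}$ are the $NR^H$ tuples $\gamma=(z,i_1,\dots,i_H)$ with $1\le i_h\le R$. We call $z$ the **root** of $\gamma$. The gate $\gamma$ is on when $z$ is on, no guard of $z$ is on, and, for each $h$, $z+i_h$ is the first on gate in the window of $z$ in $W_h$.

A transformer with $d+1$ layers and $H$ heads can test whether $\mathcal S_d$ has an on gate. Place each gate at the position of its root. By induction, at most one gate per level is on at any position. The layer-$\ell$ activation stores the position and this level-$\ell$ gate, if there is one. In the next layer, head $h$ at an on root prefers the gates of its $h$-th window, in order, to all other activations. The one exception is that head 1 prefers the guards most of all. The selected activations determine the next gate. In the last layer, position $n$ attends to an on gate of $\mathcal S_d$ if one exists. All required attention points left.

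Our systems will come in sizes whose consecutive ratios are bounded. To obtain a single transformer for all lengths, place in each interval $[2^k,2^{k+1})$ the largest system that fits. Position $n$ consults the last interval entirely before it, whose system has $\Theta(n)$ bits. It thus suffices to prove both theorems for the function "some gate of $\mathcal S_d$ is on."

**Strategies.** Fix an integer $m$. For an input $x$ of a system, let $T(x)$ be the set of its on gates, counting only the top level. A **state** is a pair $(x,Q)$, where $Q$ is a set of gates disjoint from $T(x)$. The members of $Q$ are called **primed**.

Given a family of states, a **situation** consists of a state $(x,Q)$ in the family and a set $F$ of at most $m$ bit positions. From it, one can **move to** $(T',Q')$ if the family contains a state $(x',Q')$ with $T(x')=T'$ and with $x'=x$ on $F$.

**Definition 9.** For a system with $N$ gates, an **$(a,b,\alpha,\beta,\varepsilon)$-strategy** is a family of states containing $(\mathbf 0,\emptyset)$, in which always $|T(x)|\le a$ and $|Q|\le b$, and every situation permits the following moves. Here $T=T(x)$, and "$+g$" adds an element not already present.

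| Move | Result | Precondition | Available for |
|---|---|---|---|
| switch on $g$ | $(T+g,\ Q)$ | $\lvert T\rvert+1\le a$ | all but at most $\varepsilon N$ gates |
| prime $g$ | $(T,\ Q+g)$ | $\lvert Q\rvert+1\le b$ | all but at most $\varepsilon N$ gates |
| switch off $g$ | $(T-g,\ Q)$ | none | all but at most $\alpha$ gates of $T$ |
| fire $g$ | $(T+g,\ Q-g)$ | $\lvert T\rvert+1\le a$ | all but at most $\beta$ gates of $Q$ |
| forget $g$ | $(T,\ Q-g)$ | none | all gates of $Q$ |

The parameters need not be integers. The strategy is **complete** if every assignment to at most $m$ bits extends to the input of one of its states.

**Lemma 10 (Lifting Lemma).** *Suppose $\mathcal S_\ell$ has $N$ gates and an $(a,b,\alpha,\beta,\varepsilon)$-strategy with at most $2^E$ situations. Let $R=R_{\ell+1}$ and $\varepsilon'=(3H+8)\varepsilon$, and assume*
$$\varepsilon\le2^{-20},\qquad a\ge1,\qquad aR\le\varepsilon N,\qquad R\ge6\log N,\qquad 2\le E\le\varepsilon N. \tag{5}$$
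*The guard lists can be chosen so that the following hold.*

*(a) If $a',b'\ge0$ satisfy $a'+b'+2\alpha+1\le a$ and $a'R\le b$, then $\mathcal S_{\ell+1}$ has a strategy with parameters*
$$\Big(a',\ b',\ \frac{4\beta+3a\log N}{R},\ \alpha+\frac{2E}{R},\ \varepsilon'\Big).$$

*(b) Suppose the given strategy is complete, with parameters $(4\alpha,0,\alpha,0,\varepsilon)$ and $\alpha\ge1$. If $(2E+12\alpha\log N)/R\le\alpha'\le\alpha/4$, then $\mathcal S_{\ell+1}$ has a complete $(4\alpha',0,\alpha',0,\varepsilon')$-strategy.*

*In both cases, each input of the new strategy is a concatenation of $H+2$ inputs of the old one.*

We first deduce the theorems. In both proofs, $C$ is a sufficiently large integer constant, $K$ is an integer tending to infinity, and $\varepsilon_\ell=2^{-20}(3H+8)^{\ell-d}$. We will have $\log N_\ell=O(\log K)$, with a constant independent of $C$ once $K$ is large.

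*Proof of Theorem 6.* Put $\Lambda=C\log K$. Let $\theta_\ell$ depend only on the parity of $\ell$, with $\theta_1=\Lambda\theta_0$ and $\theta_d=1$. Use (3) with $N_0=\lceil CK\theta_1t_d\rceil$. For $-1\le\ell\le d$, set
$$w_\ell=\theta_\ell t_d/t_\ell,\qquad a_\ell=2^{d-\ell}w_\ell,\qquad \alpha_\ell=3^{\ell-d-1}w_\ell.$$
Also set $b_\ell=a_{\ell-1}/4$, $\beta_\ell=2\alpha_{\ell-1}$ and $m=\lfloor\alpha_0\rfloor$. For large $K$,
$$w_{\ell-1}=R_{\ell+1}w_{\ell+1},\qquad w_{\ell-1}\ge\Lambda w_\ell,\qquad w_d=1. \tag{6}$$
We show that $\mathcal S_\ell$ has an $(a_\ell,b_\ell,\alpha_\ell,\beta_\ell,\varepsilon_\ell)$-strategy for $0\le\ell\le d$.

For $\ell=0$, take all states within the two size bounds. Any bit outside $T\cup Q\cup F$ can be switched on or primed, and $a_0+b_0+m=o(N_0)$. Switching off and firing can fail only on $F$, and $m\le\min(\alpha_0,\beta_0)$.

Now let $\ell<d$. Inputs of the current strategy have at most $(H+2)^\ell a_0$ ones. Together with the bounds on $|Q|$ and $|F|$, this gives $2^{O(t_d\log^2K)}$ situations, so we can take $E=t_d\sqrt K$. By (4),
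$$a_\ell R_{\ell+1}/N_\ell\le2^d/C\le\varepsilon_\ell.$$
The other conditions in (5) follow from (6), $R_{\ell+1}\ge K$ and $N_\ell\ge Kt_d$. Four checks remain for Lemma 10(a).

- By (6), $a_{\ell+1}+b_{\ell+1}+2\alpha_\ell+1\le(\frac1\Lambda+\frac14+\frac19)a_\ell\le a_\ell$.
- By (6), $a_{\ell+1}R_{\ell+1}=b_\ell$.
- We have $\alpha_{\ell+1}R_{\ell+1}=9\alpha_{\ell-1}=4\beta_\ell+\alpha_{\ell-1}$. For large $C$, (6) gives $\alpha_{\ell-1}\ge3a_\ell\log N_\ell$.
- We have $E/R_{\ell+1}\le t_d/(\sqrt K\,t_\ell)=o(\alpha_\ell)$, so $\alpha_\ell+2E/R_{\ell+1}\le\beta_{\ell+1}$.

This completes the induction.

At the top level, $a_d=1$ and $\alpha_d=1/3$. Let $X$ be the set of inputs of this strategy. If no gate is on, some gate can be switched on. Otherwise exactly one gate is on, and it can be switched off. So for every $x\in X$ and any $m$ positions, some $x'\in X$ agrees with $x$ there and has the opposite output. No restriction of size at most $m$ decides the function on $X$.

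The system has $n=(H+2)^dN_0=\Theta(\theta_1K^D)$ bits, and $m=\Theta(\theta_0K^{D-1})$. Since $\theta_1\ge1$ and $\theta_0/\theta_1=1/\Lambda$, we obtain $m=\Omega(n^{1-1/D}/\log n)$. ∎

*Proof of Theorem 7.* This time take $R_\ell=K^{r_\ell}$ and $N_0=CKR_d$. The recurrence for $r_\ell$ and the identity $N_{\ell+1}=N_\ell R_{\ell+1}^H$ give $R_{\ell+1}=KR_\ell N_\ell/N_0$ by induction. Set
$$\alpha_0=m=\lfloor R_d/(C\log K)\rfloor,\qquad \alpha_\ell=R_d/(2R_\ell)\quad(1\le\ell\le d).$$
The inputs with at most $4m$ ones form a complete $(4m,0,m,0,\varepsilon_0)$-strategy for $\mathcal S_0$.

We apply Lemma 10(b) for each $\ell<d$. Inputs have $O(m)$ ones, so we can take $E=O(m\log K)$, with a constant independent of $C$. Also $4\alpha_\ell R_{\ell+1}/N_\ell\le2/C$, and (5) follows. For large $K$, we have $1\le\alpha_\ell\le m$ and $\alpha_{\ell+1}\le\alpha_\ell/4$. For large $C$,
$$2E+12\alpha_\ell\log N_\ell\le R_d/2=\alpha_{\ell+1}R_{\ell+1}.$$
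We obtain a complete $(2,0,\frac12,0,\varepsilon_d)$-strategy for $\mathcal S_d$.

Any assignment to at most $m$ bits extends to a state. Keeping those bits fixed, we can switch off all on gates and then switch one on. Both outputs therefore remain possible. Finally, $n=\Theta(K^{D'})$ and $m=\Theta(K^{D'-1}/\log K)$. ∎

### 6.1 Proving the Lifting Lemma

Fix one outcome for each available move in each situation of the given strategy. Within any sequence of moves, the frozen set $F$ stays the same.

**Stage 1: Choosing the guards.** A **run** for $z$ goes through its guards in order, priming each one for which that move is available at the time. It **succeeds** if it primes at least $R/2$ guards. Call $z$ **unlucky** for a situation $\sigma=(x,Q,F)$ of $U$ if either of the following occurs.

- We have $|T(x)|+1\le a$, and the switch-on move from $\sigma$ is available for fewer than $R/2$ guards of $z$.
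- We have $|Q|+R\le b$, and the run for $z$ fails when started from $\sigma$, or from some situation obtained from $\sigma$ by switching off one guard of $z$.

Call $z$ **crowded** in a set $Y\ni z$ if at least $R/4$ of its guards also guard other members of $Y$. We find lists with three properties.

- **(G1)** Each gate of $U$ guards at most $2R$ gates.
- **(G2)** Each set of at most $a$ gates of $Z$ has at most $3a\log N/R$ crowded members.
- **(G3)** Each situation of $U$ has at most $2E/R$ unlucky gates.

Choose the lists independently, each as a uniformly random sequence of $R$ distinct gates. Given any previously exposed entries, a new entry is uniform on at least $N/2$ gates. It therefore lies in a given set of at most $\varepsilon N$ gates with probability at most $2\varepsilon$.

For (G1), the number of lists containing a given gate is binomial with mean $R$. By the Chernoff bound, (G1) fails with probability at most $N\exp(-R/3)\le1/N$.

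For (G2), fix $Y$ and a subset $Y'$ of size $y=\lfloor3a\log N/R\rfloor+1$. Expose the lists of $Y\setminus Y'$ first, and then those of $Y'$. If all members of $Y'$ are crowded, at least $yR/4$ of their entries are shared. At least half of these repeat an earlier entry. At most $aR\le\varepsilon N$ entries are exposed, so this has probability at most
$$2^{yR}(2\varepsilon)^{yR/8}\le2^{-yR}\le N^{-3a}.$$
There are at most $(2N+1)^a\le N^{2a}$ pairs $(Y,Y')$. Hence (G2) fails with probability at most $1/N$.

For (G3), fix $\sigma$ and $z$. There are $R+2$ ways for $z$ to be unlucky: the switch-on test, the run from $\sigma$, and the run after switching off the $i$-th guard, for $1\le i\le R$. Expose the entries in order, except that in the last case the $i$-th entry comes first. At every other entry, the current situation is determined by the entries already exposed, and the precondition of the move holds. The move is thus unavailable with conditional probability at most $2\varepsilon$. So $z$ is unlucky with probability at most
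$$(R+2)\,2^R(2\varepsilon)^{R/2-1}\le2^{-2R}.$$
These events are independent for different $z$. For $y=\lfloor2E/R\rfloor+1$, the probability that some $y$ gates are unlucky is at most $N^y2^{-2Ry}\le2^{-Ry}\le2^{-2E}$. Summing over situations, (G3) fails with probability at most $2^{-E}\le1/4$.

The three failure probabilities sum to less than one, so suitable lists exist.

**Stage 2: Defining the states for (a).** Consider a state $(x,Q)$ of $\mathcal S_{\ell+1}$, and write $T=T(x)$. An on gate of $Z$ is **idle** if it is not the root of a member of $T\cup Q$. An on gate of another copy is **idle** if it is not the first on gate in the guard list or window of any on gate of $Z$.

The new strategy consists of the states with $|T|\le a'$ and $|Q|\le b'$ that satisfy the following conditions.

- **(S1)** The states $(x_Z,\emptyset)$, $(x_{W_h},\emptyset)$ and $(x_U,Q_U)$ belong to the old strategy, for some set $Q_U$ that is a disjoint union of **reserves**. There is one reserve for each member of $T$, consisting of at least $R/2$ guards of its root.
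- **(S2)** Each member of $Q$ meets the conditions for being on, except that exactly one guard of its root is on. This guard, its **blocker**, guards no other on gate of $Z$.
- **(S3)** Each copy has at most $\alpha$ idle gates.

The state $(\mathbf0,\emptyset)$ qualifies. Distinct members of $T\cup Q$ have distinct roots, because the root and the input determine the window indices. Distinct members of $Q$ therefore have distinct blockers.

The copy $Z$ has at most $a'+b'+\alpha$ on gates. Consequently every copy has at most $a'+b'+2\alpha\le a-1$, which leaves room for one more. Moreover, if $|T|+1\le a'$, then $|Q_U|+R\le a'R\le b$, which leaves room for a run.

Condition (S3) can always be restored without changing $T$, $Q$ or the frozen bits. While $Z$ has more than $\alpha$ idle gates, one of them can be switched off. After treating $Z$, do the same in the other copies. There, switching off an idle gate leaves the first on gate of every relevant list unchanged. Both steps preserve (S1) and (S2). We perform this cleanup after every move below.

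**Stage 3: Carrying out the moves for (a).** Fix a situation of the new strategy. In each copy, we freeze the part of $F$ lying in that copy.

*Switching on and priming.* Call $\gamma=(z,i_1,\dots,i_H)$ **free** if it meets the conditions in the table. The right column bounds the fraction of tuples that violate each condition.

| Condition | Fraction |
|---|---|
| $z$ can be switched on | $\varepsilon$ |
| No guard of $z$ and no gate in its windows is on | $(H+2)\varepsilon$ |
| Each $z+i_h$ can be switched on in $W_h$, and lies in no window of an on gate of $Z$ | $2H\varepsilon$ |
| Some guard $o$ of $z$ can be switched on, and guards no on gate of $Z$ | $4\varepsilon$ |
| $z$ is not unlucky for the situation of $U$ | $\varepsilon$ |

The second bound uses (G1) and $aR\le\varepsilon N$. The third uses that $z+i_h$ is uniform for a uniform tuple. For the fourth, at most $2\varepsilon N$ gates of $U$ are unsuitable as $o$, so by (G1) at most $4\varepsilon N$ lists consist entirely of them. The last follows from (G3). Thus all but an $\varepsilon'$ fraction of the gates are free.

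Given a free $\gamma$, switch on $z$ and each $z+i_h$. This turns on $\gamma$ and affects no other root. Existing blockers remain private, since $z$ has no on guard. To *switch on* $\gamma$, finish with the run for $z$, and take the newly primed guards as its reserve. To *prime* $\gamma$, finish instead by switching on $o$, which becomes its blocker.

*Switching off.* At most $\beta$ members of $Q_U$ cannot be fired. The reserves are disjoint, so at most $4\beta/R$ of them contain more than $R/4$ such gates. By (G2), at most $3a\log N/R$ roots are crowded among the on gates of $Z$.

For every other $\gamma\in T$, the reserve contains a gate that can be fired and that guards no other on gate of $Z$. Fire it and forget the rest of this reserve. This switches off $\gamma$ and affects no other root.

*Firing.* At most $\alpha$ members of $Q$ have a blocker that cannot be switched off, and at most $2E/R$ have an unlucky root. For any other $\gamma\in Q$, switch off its blocker. By (S2), this turns on $\gamma$ and affects no other root. The run for its root then succeeds and supplies a reserve.

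*Forgetting.* Delete the gate from $Q$ and perform the cleanup.

This proves (a).

**Stage 4: Complete strategies.** For (b), all primed sets are empty. First admit every input $x$ whose parts belong to the old strategy, with $|T(x)|\le\alpha$, that satisfies (S3). Each copy has at most $3\alpha\le4\alpha-1$ on gates. Cleanup and switching on work as above, with the run omitted.

To switch off a gate whose root is neither unlucky nor crowded, note that the switch-on move is available for at least $R/2$ guards of that root. Fewer than $R/4$ of them guard another on gate of $Z$. Switch on one that does not. By (G2) and (G3), there are at most $(2E+12\alpha\log N)/R\le\alpha'$ exceptions.

Now take any assignment to at most $m$ bits, and freeze those bits. Extend it to a state in each copy. Switch off gates until each copy has at most $\alpha$ on gates. The combined input is then admitted. Next switch off gates of $\mathcal S_{\ell+1}$ until at most $\alpha'$ remain on. Hence the admitted inputs with $|T(x)|\le4\alpha'$ form a complete strategy with the required parameters. ∎

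## 7 Discussion

The exponent shows how layers and heads contribute differently. A layer allows certificates to be combined once more. A head multiplies the number of records that a position can take, which makes it harder to satisfy many rankings with a few records. By (1), $D$ grows with depth at the rate
$$\tfrac12\Big(H+1+\sqrt{(H+1)(H+5)}\Big),$$
which equals $1+\sqrt3$ for a single head.

Three questions remain open. First, the upper and lower bounds differ by a factor of at most $O(\log^2n)$. Second, for the particular domain $B_n$ and $L\ge4$, we have only located the optimal exponent between $1-1/D'$ and $1-1/D$. Third, the constructions use random guard lists and unrestricted score functions. They establish optimality in the general model of Hahn's theorem, but dot-product attention of fixed dimension might admit smaller restrictions. Our results make no claim about soft attention.

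## 8 Conclusion

On any set of inputs, a hard-attention transformer with $L$ layers and $H$ heads is decided by $O((n\log n)^{1-1/D(L,H)})$ symbols. No smaller exponent holds in this generality. This replaces the constant fraction in Hahn's theorem by a polynomially smaller quantity, and determines the worst-case decision-list width of these models up to logarithmic factors.
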